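# Filter Bubble Mitigation on Weighted Cascade Networks with Short Chains Has Approximation Exponent 2/3, Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Chen and Lakshmanan model filter bubble mitigation as seeding an opinion $b$ against an opinion $a$ whose seeds are fixed. A user who holds one opinion accepts the other with probability $\kappa$. The host earns $\delta$ from a user with one opinion and $\delta+\Delta$ from a user with both. Their guarantee deteriorates linearly in $r=\kappa\Delta/\delta$, the weight that the host places on mitigation.

We study the best possible dependence on $r$, for fixed $\kappa\in(0,1)$ and large $r$. We give a randomized polynomial-time $O(r^{2/3})$-approximation for weighted cascade networks in which paths of in-degree-one nodes have bounded length. These include all undirected weighted cascade networks. Unless NP ⊆ BPP, the ratio $r^{2/3-\epsilon}$ is unattainable, already on directed weighted cascade networks with no node of in-degree one. If the probabilities entering each node sum to at most a constant $\lambda<1$, the same algorithm has ratio $O(\log r)$, and $(\log r)^{1-\epsilon}$ is unattainable under the same assumption. Both upper bounds follow from one theorem, valid on every network, that bounds the ratio through the tail of the reverse reachable set size.

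**Additional Key Words and Phrases:** filter bubble, competitive diffusion, weighted cascade, hardness of approximation

## 1 INTRODUCTION

A platform that wants its users to encounter both sides of an issue faces a tension. It values the two opinions most when a user holds both, yet each opinion obstructs the spread of the other. Banerjee, Chen and Lakshmanan [2] captured this tension in the RIC-FB model and the optimization problem FBRewMax. They showed that the objective is neither monotone nor submodular.

Their algorithm SpreadGRD maximizes the number of users reached and has approximation ratio $O(1+r)$. Its guarantee is thus weakest when mitigation matters most. The method that performs best in their experiments, RewGRD, aims directly at co-adoption and has no guarantee. By default, those experiments use the *weighted cascade* model, in which every edge into $v$ has probability $1/d_{in}(v)$. We ask how well co-adoption can provably be optimized on such networks.

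The difficulty is interference among the new seeds.

*Example 1.* Two influencers have separate audiences, and each audience receives $a$ along a long path. Each influencer also has a shortcut to the start of the path serving the *other* audience. Seeding either influencer with $b$ exposes her audience to both opinions. Seeding both lets $b$ overtake $a$ on both paths, and the audiences merely change bubbles. □

Our algorithm first chooses seeds as if they did not interfere, and then keeps a $1/\ell$ fraction of them. This serves users who can be reached from at most $\ell$ seeds. For the remaining users, competition helps the analysis. Two opinions rarely pass through many common bottlenecks, so a co-adopter typically has two disjoint routes to the seeds. Conditioning on being reached pays for only one route, and the other is unlikely to belong to a large cluster. On weighted cascade networks with short chains, this bounds the loss by $\ell+r/\sqrt{\ell}$, which is of order $r^{2/3}$ for the best $\ell$.

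For fixed $\kappa\in(0,1)$ and large $r$, our contributions are as follows.

**(1)** We prove that one $b$ seed always suffices to witness a co-adoption, and that users reachable from many seeds account for few co-adoptions (§ 4).

**(2)** We give an algorithm, ThinGRD, with a guarantee on every network. Its ratio is $O(r^{2/3})$ on weighted cascade networks whose chains of in-degree-one nodes have bounded length. It is $O(\log r)$ when the probabilities entering each node sum to at most a constant below one (§ 5).

**(3)** We extend the guarantee to user-dependent competition parameters and to any number of fixed competing items, with the bonus paid for adopting at least two (§ 5.3). Both directions were raised in [2].

**(4)** Assuming NP ⊄ BPP, we show that neither the exponent $2/3$ nor the exponent of $\log r$ can be lowered. The hard instances are directed acyclic networks (§ 6).

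## 2 BACKGROUND & RELATED WORK

**Influence Maximization.** Kempe et al. [12] studied the independent cascade model and its weighted cascade special case. Spread is monotone and submodular, so greedy selection achieves a $1-1/e$ fraction of the optimum. Reverse reachable (RR) sets [5, 17] make this efficient, and we use them as well.

Apart from its reward, RIC-FB is a case of the Com-IC model of Lu et al. [13], whose submodular cases were classified by Chen and Zhang [7]. Submodularity of the spread of $b$ does not control co-adoption, which also requires $a$ to survive. He and Kempe [11] reduce independent set to another non-monotone influence objective. Schoenebeck and Tao [16] prove hardness of nonsubmodular influence maximization on structured networks.

**Filter bubbles.** Balanced exposure, co-exposure and diversity of exposure have been studied without competition [3, 9, 14, 18]. With competition, the closest work is [2]. We know of no published hardness result for FBRewMax beyond NP-hardness, and of no bound on the ratio that is sublinear in $r$ on the networks considered here. Our witness sets are an exact version, on unrestricted RR graphs, of the node weights that RewGRD computes on trees.

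**Techniques.** Random thinning to isolate one element is familiar from unique coverage [8]. Combining bottlenecks with the BK inequality goes back to Menshikov [15], and the marking argument in Lemma 4 is the ghost-field device of [1]. Our main reduction uses a lexicographic graph power, a standard way to amplify gaps.

We use two inequalities for independent edges [4, 10]. *Harris:* decreasing events are positively correlated. *BK:* the probability that two increasing events are certified by disjoint sets of live edges is at most the product of their probabilities.

## 3 RIC-FB MODEL AND NETWORK CLASSES

### 3.1 The RIC-FB Model

We use the possible world form of the model [2, § 3.5]. The network is $G=(V,E,p)$, with $n=|V|\ge2$. Independently, each edge is *live* with its probability, and each node is *open* with probability $\kappa\in(0,1)$ and *closed* otherwise. Each node also has a random order on its in-neighbors, and an order on the items for use when it is a seed of several.

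Seeds become aware of their items at time 0. A node adopts the first item of which it becomes aware. It adopts a second item if and only if it is open and becomes aware of one. An item adopted at time $t$ reaches the live out-neighbors at time $t+1$. A node first informed by several in-neighbors at once takes the first item of the earliest one in its order.

### 3.2 Reward maximization

Fix the seed set $S_a\neq\emptyset$ of $a$. For a seed set $S$ of $b$, let $\sigma(S)$ be the expected number of nodes that adopt an item. Let $c(S)$ be the expected number that *co-adopt*, that is, adopt two. The net reward is
$$\rho(S)=\delta\,\sigma(S)+\Delta\,c(S),\qquad \delta\ge0,\ \Delta>0 .$$

**Problem 1 (FBRewMax [2]).** *Given $k\ge1$, maximize $\rho(S)$ subject to $|S|\le k$.*

An algorithm has ratio $\Gamma$ if it returns $S$ with $\rho(S)\ge \mathrm{OPT}/\Gamma$. Put $r=\kappa\Delta/\delta$, with $r=\infty$ when $\delta=0$, and $\bar r=\min\{r,n\}$.

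### 3.3 Network classes

The *in-weight* of $v$ is $\sum_u p_{uv}$. The *chain length* $\Lambda$ of a network is the largest number of nodes on a simple directed path all of whose nodes have in-degree one. Undirected networks, viewed as bidirected, have $\Lambda\le2$.

The RR set $R_v$ consists of the nodes with a live path to $v$, including $v$. Define
$$\Phi(t)=\max_v \Pr[|R_v|\ge t],\qquad \chi=\max_v\mathbb E|R_v| .$$

## 4 PROPERTIES OF RIC-FB

### 4.1 One seed witnesses a co-adoption

Fix a world. A *token* is a pair (seed node, item). The *origin* of a seed is its first token. Any other reached node inherits the origin of its *parent*, the in-neighbor from which it takes its first item. Thus a node's first item is the item of its origin, and it is adopted at a time equal to the node's live distance from the seeds.

**Lemma 1.** *Deleting tokens other than the origin of $u$ does not change the origin of $u$.*

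*Proof.* We use induction on the distance $d$ of $u$ from the seeds. The case $d=0$ is immediate. Otherwise the parent of $u$ keeps its origin by induction, and it stays at distance $d-1$. Deleting tokens cannot decrease distances. So the set of live in-neighbors of $u$ at distance $d-1$ can only shrink, and it still contains the parent. □

Define the *witness set*
$$W_v=\{s\in R_v:\ v \text{ co-adopts when } S=\{s\}\}.$$

**Lemma 2.** *If $v$ co-adopts under $S$, then $S\cap W_v\ne\emptyset$ or $v$ co-adopts under $\emptyset$.*

The second alternative matters only for the extension in § 5.3.

*Proof.* Let $v$ be open. Let $O$ be the set of nodes with a live path to $v$ all of whose nodes are open. Say that $v$ *hears* a token if it is placed on a node of $O$, or is the origin of a live in-neighbor of a node of $O$. We claim that $v$ co-adopts if and only if it hears tokens of two different items.

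Suppose $v$ does not co-adopt. Then no node of $O$ is aware of two items, since otherwise every later node on its open path would adopt two. Hence every item known in $O$ is adopted and passed on to $v$, and there is at most one such item. The item of each heard token is known in $O$, so all heard tokens have the same item.

Conversely, suppose all heard tokens have item $i$. Consider the earliest time at which a node of $O$ becomes aware of another item. That item was not seeded there, so it came from a live in-neighbor $u$ that adopted it earlier. By minimality $u\notin O$, so $u$ is closed. The item is therefore that of the origin of $u$, which is heard. This contradiction proves the claim.

If $v$ co-adopts, choose two heard tokens of different items. Both lie in $R_v$, and at most one is a $b$ token. Delete all other $b$ tokens. By Lemma 1 the two chosen tokens are still heard. □

### 4.2 Crowded nodes rarely co-adopt

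For $X\subseteq V$, call $v$ *$X$-contested* in a world if it co-adopts under some allocation whose seeds all lie in $X$.

**Lemma 3.** *For every network, node $v$, set $X$ and $j>0$,*
$$\Pr[v\text{ is }X\text{-contested and }|R_v\cap X|\ge j]\ \le\ \frac{\kappa}{1-\kappa}\,\Phi(j/2)\,\Pr[R_v\cap X\ne\emptyset].$$

*Proof.* When $R_v\cap X\ne\emptyset$, call $w$ a *gate* if every live path from $X$ to $v$ contains $w$. In particular, $v$ is a gate. A closed gate forwards only one item, so all gates are open whenever $v$ is $X$-contested.

Fix a simple live path $P$ from $X$ to $v$. For a gate $w$, let $i(w)$ count the nodes other than $w$ that lie on every live path from $w$ to $v$. These are exactly the gates after $w$ on $P$. Hence distinct gates have distinct values of $i(w)$. If $w$ is the first gate on $P$, then, given the edges, all gates are open with probability $\kappa^{i(w)+1}$.

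Now fix any node $w$. Explore the live edges backwards from $v$ without examining the in-edges of $w$. Let $C$ be the set of nodes found, other than $w$. This exploration determines whether $w$ is found, and it determines $i(w)$. The edges of $G-C$ remain independent with their original probabilities. Let $R'$ be the RR set of $w$ in $G-C$.

The node $w$ is a gate exactly when it is found, $C\cap X=\emptyset$, and $R'\cap X\ne\emptyset$. In that case every live path from $X$ to $v$ avoids $C$ until it first visits $w$. Consequently $R_v\cap X=R'\cap X$.

Suppose $w$ is the first gate and $|R_v\cap X|\ge j$. We claim that the events $R'\cap X\ne\emptyset$ and $|R'|\ge j/2$ have disjoint certificates. If $w\in X$, the first event needs no edges. Otherwise, no node other than $w$ meets all live paths from $X$ to $w$ in $G-C$, because such a node would be an earlier gate. By Menger's theorem, two of these paths share only $w$. Extend them to a spanning in-tree of $R'$ rooted at $w$. They lie in different branches at $w$, and one of these branches has at most $|R'|/2$ nodes. That branch certifies the first event. The rest of the tree certifies the second.

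Apply the BK inequality conditionally on the exploration, and then average. For every $i\ge0$,
$$\Pr[w\text{ is the first gate},\ i(w)=i,\ |R_v\cap X|\ge j]\le\Phi(j/2)\Pr[w\text{ is a gate},\ i(w)=i].$$
For fixed $i$, the events on the right are disjoint over $w$ and imply $R_v\cap X\neq\emptyset$. Multiply by $\kappa^{i+1}$ and sum over $w$ and $i$. □

### 4.3 Tails of RR sets

**Lemma 4.** *For all $t>0$:*

*(i) in a weighted cascade network, $\Phi(t)\le4\sqrt{(\Lambda+1)/t}$;*

*(ii) if all in-weights are at most $\lambda\in(0,1)$, then $\Phi(t)\le\exp(-(t-1)(1-\lambda)^2/2)$;*

*(iii) in every network, $\Phi(t)\le\chi/t$.*

*Proof.* Let $j=\lceil t\rceil$.

(i) Mark each node independently with probability $x=1/j$. Let $F_v$ be the probability that $R_v$ contains a mark, and let $F=\max_vF_v$. Suppose $v$ has in-degree $d\ge2$. Each in-neighbor connects $v$ to a mark, through $G-v$ and its own edge, with probability at most $F/d$. By Harris's inequality,
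$$F_v\le x+1-(1-F/d)^d\le x+F-F^2/4 .$$
The last bound also holds for in-degree zero.

From a node of in-degree one, follow the unique in-edges backwards. After at most $\Lambda$ distinct such nodes, we close a cycle or meet a node of another in-degree. Therefore $F\le(\Lambda+1)x+F-F^2/4$, which gives $F\le2\sqrt{(\Lambda+1)/j}$. Finally, $F\ge(1-1/e)\Phi(j)$.

(ii) If $|R_v|\ge j$, the first $j-1$ nodes explored backwards have at least $j-1$ live in-edges in total. Each contributes a fresh sum of independent Bernoulli variables with mean at most $\lambda$. The Chernoff bound gives $(\lambda e^{1-\lambda})^{j-1}\le e^{-(j-1)(1-\lambda)^2/2}$.

(iii) This is Markov's inequality. □

## 5 ALGORITHMS

### 5.1 Bounding co-adoption

Define
$$\overline c(S)=\sum_v\Pr[S\cap W_v\ne\emptyset],\qquad \underline c(S)=\sum_v\Pr[S\cap R_v=\{s\}\text{ for some }s\in W_v].$$
The function $\overline c$ is a coverage function. Seeds outside $R_v$ do not affect $v$, so Lemma 2 gives
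$$\underline c(S)\le c(S)\le c(\emptyset)+\overline c(S).$$

**Lemma 5.** *Let $S^{(\ell)}$ retain each element of $S$ independently with probability $1/\ell$, where $\ell\ge1$ is an integer. Then*
$$\overline c(S)\le e\ell\;\mathbb E\,\underline c(S^{(\ell)})+\frac{\kappa}{1-\kappa}\,\Phi(\ell/2)\,\sigma(S).$$
*The last term can be omitted when $\ell\ge|S|$.*

*Proof.* Fix $v$ and a world in which some $s\in S$ is a witness. If $|S\cap R_v|\le\ell$, then $S^{(\ell)}\cap R_v=\{s\}$ with probability at least $\ell^{-1}(1-1/\ell)^{\ell-1}\ge1/(e\ell)$. Otherwise $v$ is $X$-contested and $|R_v\cap X|\ge\ell$, for $X=S_a\cup S$. Apply Lemma 3 and sum over $v$. □

### 5.2 ThinGRD Algorithm

**Algorithm 1: ThinGRD**

1. Draw $\theta=O(kn\log n/\kappa)$ independent samples, each a uniform node $v$ and a world. Compute $R_v$, and compute $W_v$ by simulating each singleton. The samples give unbiased estimates of $\sigma,c,\overline c,\underline c$ and $\rho$.
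2. Greedily choose up to $k$ seeds $S_\sigma$ for the estimate of $\sigma$. Greedily choose up to $k$ seeds $S$ for the estimate of $\overline c$.
3. For $\ell=1,2,4,\dots,2^{\lceil\log_2k\rceil}$, find $S_\ell\subseteq S$ whose estimated $\underline c$ is at least the mean of that estimate over $S^{(\ell)}$.
4. Pick any $z\in S_a$. Among $\emptyset$, $\{z\}$, $S_\sigma$ and the sets $S_\ell$, return the set with the largest estimated $\rho$.

Step 3 uses the method of conditional expectations. Under retention probabilities $x_u$, one sample contributes $\sum_{s\in W_v}x_s\prod_{u\in R_v\setminus\{s\}}(1-x_u)$, which is easy to evaluate.

**Theorem 1.** *On every network, ThinGRD runs in time polynomial in the input size and $1/\kappa$. With probability at least $1-1/n$, its ratio is*
$$O\Big(\min\Big\{k,\ \min_{\ell\ge1}\Big[\ell+\frac{\bar r\,\Phi(\ell/2)}{1-\kappa}\Big]\Big\}\Big),$$
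*with an absolute implied constant.*

*Proof.* Each $f\in\{\sigma,c,\overline c,\underline c\}$ is $n$ times the probability of an event of one sample. Apply a Chernoff bound and a union bound over at most $(n+1)^k$ sets. With probability at least $1-1/n$, the estimates satisfy
$$0.9\,(f(S')+\kappa)\le\hat f(S')+\kappa\le1.1\,(f(S')+\kappa)\qquad\text{whenever }|S'|\le k. \tag{1}$$
Assume (1). Let $A$ be the largest true reward of a candidate in Step 4. The candidate $\{z\}$ gives $A\ge\delta+\kappa\Delta\ge\kappa(\delta+\Delta)$. By (1), the returned set therefore has reward at least $7A/11$.

Let $S^*$ be optimal. The greedy guarantee, (1), and $(9/11)(1-1/e)>1/2$ give
$$\delta\sigma(S')\le3A\ \text{ for all }|S'|\le k,\qquad \Delta\overline c(S^*)\le2\Delta\overline c(S)+A .$$
In particular, $\kappa\Delta\sigma(S)\le\min\{3rA,nA\}\le3\bar rA$. Step 3 and (1) give
$$\Delta\,\mathbb E\,\underline c(S^{(\ell)})\le\tfrac{11}{9}\Delta\,(c(S_\ell)+\kappa)\le3A .$$
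Also $\Delta c(\emptyset)\le A$. By Lemma 5, for every $\ell$ used in Step 3,
$$\rho(S^*)\le5A+2\Delta\overline c(S)\le A\Big(5+6e\ell+\frac{6\bar r\,\Phi(\ell/2)}{1-\kappa}\Big).$$
The last term is absent for the final value of $\ell$, which lies in $[k,2k)$. Rounding any other $\ell\le k$ up to a power of two costs at most a factor of two. □

**Corollary 1.** *For fixed $\kappa\in(0,1)$ and $r\ge2$, ThinGRD has ratio*

*(i) $O((\Lambda+1)^{1/3}\,\bar r^{\,2/3})$ on weighted cascade networks, and hence $O(\bar r^{\,2/3})$ on all undirected ones;*

*(ii) $O(\log\bar r/(1-\lambda)^2)$ when all in-weights are at most $\lambda<1$;*

*(iii) $O(\sqrt{\chi\bar r})$ on every network.*

*Proof.* Apply Lemma 4, with $\ell$ a sufficiently large constant multiple of the stated bound. □

The algorithm does not need to know $\Lambda$, $\lambda$ or $\chi$. The bounds remain finite for $\delta=0$, when only co-adoption is rewarded.

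### 5.3 More items and local parameters

Let any number of items have fixed seeds, and let $b$ be the item to be seeded. Each node $u$ independently draws a positive capacity and adopts that many distinct items at most, in order of arrival. Its first item is determined as before. Its capacity is at least two with probability $\kappa_u\in[\kappa_0,\kappa]$, where $0<\kappa_0\le\kappa<1$. The reward is $\delta$ for one item and $\delta+\Delta$ for two or more.

**Corollary 2.** *In this model, Theorem 1 and Corollary 1 hold with $r=\kappa\Delta/\delta$ in place of $\bar r$, and with running time polynomial in the input size and $1/\kappa_0$.*

*Proof.* Call a node open if its capacity is at least two, and let $S_a$ be the set of all fixed seeds. Lemmas 1 and 2 do not use the number of items. Lemma 3 uses $\kappa$ only as an upper bound on the probability of being open. Replace $\kappa$ by $\kappa_0$ in Step 1 and in (1). Then $A\ge\delta+\kappa_0\Delta$, and the proof proceeds with $\kappa\Delta\sigma(S)\le3rA$. □

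## 6 HARDNESS OF APPROXIMATION

**Theorem 2.** *Fix $\kappa\in(0,1)$ and $\epsilon>0$, and assume NP ⊄ BPP. For every sufficiently large fixed $r$, no randomized polynomial-time algorithm has ratio $r^{2/3-\epsilon}$ on weighted cascade networks. This holds even for acyclic networks with $\Lambda=0$ and $|S_a|=1$.*

**Theorem 3.** *Fix $\kappa,\lambda\in(0,1)$ and $\epsilon>0$, and assume NP ⊄ BPP. For every sufficiently large fixed $r$, no randomized polynomial-time algorithm has ratio $(\log r)^{1-\epsilon}$ on acyclic networks with in-weights at most $\lambda$.*

Both proofs use Chan's theorem [6]: for all large $D$, it is NP-hard to approximate the independence number $\alpha(H)$ of graphs of maximum degree $D$ within a factor $\Omega(D/\log^4D)$.

**Lemma 6.** *Fix $\eta\in(0,1/4)$, let $D$ be large, and put $B=\lfloor D^{1-\eta}\rfloor$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm distinguishes the following cases for $N$-vertex graphs $H$ of maximum degree at most $D$:*
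$$\text{yes: }\ \alpha(H)\ge B^{-2\eta}N,\qquad\qquad\text{no: }\ \alpha(H)\le N/B .$$

*Proof.* Given such an algorithm, output $N/B$ when it says yes and $N/(D+1)$ otherwise. We have $\alpha(H)\ge N/(D+1)$ and $B^{-2\eta}\le B/(D+1)$. So the output approximates $\alpha(H)$ within a factor $B$, contradicting [6]. □

Taking disjoint copies makes $N$ as large as needed. Terms $o(1)$ refer to $N\to\infty$ with $r$ fixed. Both reductions have $S_a=\{z\}$ and consist of *gadgets* attached to shared nodes. Each gadget has $N$ *targets*, and targets make up a $1-o(1)$ fraction of all nodes. A gadget is *clean* if it contains no seed. There will be so many gadgets that a $1-o(1)$ fraction are clean under every feasible solution.

It therefore suffices to create a gap in the average reward of targets in clean gadgets. Simulation estimates this average to any constant additive accuracy, so an approximation algorithm beating the gap would contradict Lemma 6. We begin with the simpler reduction.

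### 6.1 In-weights below one

*Proof of Theorem 3.* Give every edge a fixed rational probability $p\le\lambda/2$. Choose $m=O(\log B)$ with $\kappa^m,(1-p)^m\le1/B$. Set $k=N$. For each vertex $i$ of $H$, create a source $s_i$ and $N$ gadgets.

A gadget for $i$ contains a path of $(D+1)m+1$ nodes, whose first node has an edge from $z$. For each neighbor $j$ of $i$, add edges from $s_j$ to $m$ of the next $Dm$ nodes, using different nodes for different neighbors. The last $m$ nodes receive no side edges. Each target has edges from $s_i$ and from the last path node. Item $a$ can reach a target only if the whole path from $z$ is live. This has probability $\pi=p^{(D+1)m+1}$.

In the yes case, seed the sources of a maximum independent set. The average co-adoption probability is at least $\kappa p^2\pi B^{-2\eta}$.

In the no case, condition on the path of a clean gadget being live. Its last node adopts both items with probability at most $\kappa^m$. Otherwise, co-adoption requires that $s_i$ is seeded and that the last node takes $a$ first. If some neighbor's source is seeded, $b$ overtakes $a$ except with probability $(1-p)^m$. The seeded vertices with no seeded neighbor form an independent set. Hence the average co-adoption probability is at most $3\pi/B+o(1)$.

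Given $r$, take the largest $D$ with $r\ge B/\pi$. Then $\log r=O(D\log D)$, and $\delta\le\kappa\Delta\pi/B$. The gap is $\Omega(B^{1-2\eta})$, which exceeds $(\log r)^{1-4\eta}$ for large $r$. □

### 6.2 The weighted cascade construction

A critical branching process survives for $T$ generations with probability about $1/T$, and then has about $T^2$ members. We use such a process to test about $T^2$ potential seeds for conflicts. Up to small powers of $T$, a target will be reached with probability at most $1/T$. It will co-adopt with probability at least $T^{-2}$ in the yes case, and at most $T^{-4}$ in the no case. Taking $r\approx T^3$ gives a gap of $T^2$.

**Parameters.** Fix $\eta$, and fix $D$ so large that Lemma 6 applies and $B\ge4^{1/\eta}$. For an integer $g$, put
$$h=2g,\qquad L=\lceil B^{\eta g}\rceil,\qquad T=LB^g,\qquad t_j=LB^{\max\{j-g,0\}}\quad(0\le j\le h).$$
Given $r$, take the largest $g$ with $T^3\le r$. Write $X\preceq Y$ if $X\le T^{C\eta}Y$ for an absolute constant $C$ and all large $r$. Thus $L$, $2^h$, $B^{\eta h}$, $\log T$, $r/T^3$ and all fixed constants are $\preceq1$. Every edge has its weighted cascade probability.

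**The core.** The shared nodes other than $z$ are the pairs $(i,x)$, with *layer* $i\in\{0,\dots,T-1\}$ and $x=(x_0,\dots,x_h)\in V(H)^{h+1}$. Partition the layers into consecutive *$j$-intervals* of length $t_j$. A *$j$-block* consists of the nodes with a given $j$-interval and given values of $x_{j+1},\dots,x_h$. We call the $0$-blocks *cells*. The unique $h$-block is the whole core.

For $i<T-1$, let $j$ be least such that $i$ and $i+1$ lie in one $j$-interval. The in-neighbors of $(i,x)$ are all nodes of layer $i+1$ in its $j$-block. A backward random walk that starts uniformly in the first layer of a block stays in that block, and is uniform in each layer, until the block's interval ends.

Two $(j-1)$-blocks are *rivals* if they have the same interval, agree on $x_{j+1},\dots,x_h$, and have values of $x_j$ that are adjacent in $H$. A *probe* of a block is a new node whose in-neighbors are all nodes in the block's first layer.

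**Trees.** A *tap tree* is an in-tree with its root at level 0 and sources at its last level. Every other level is of one of two kinds. At a *plain* level, each node has two children. At a *tap* level, each node has one child and one in-neighbor outside the tree.

Suppose the nodes of one level are marked independently with probability $\pi$, and marks move toward the root along live tree edges. A plain level changes $\pi$ to $\varphi(\pi)=\pi-\pi^2/4$, and a tap level changes it to $\pi/2$. Since $1/\varphi(\pi)-1/\pi\in[1/4,1/3]$, the resulting probability is
$$\le4/i\ \text{ after }i\text{ plain levels},\qquad\ge\frac{2^{-j}}{1/\pi+i}\ \text{ after }i\text{ levels with at most }j\text{ taps}. \tag{2}$$
A *wire of length $d$ from $u$* is a tap tree with levels $0,\dots,d$ whose only tap level is $d-1$, tapped from $u$. It contains a live path from $u$ to its root with probability between $1/(d+1)$ and $4/d$.

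**Gadgets.** Let $k$ be the number of core nodes. Each cell $Q$ gets $N^2$ gadgets, so at most an $L/N$ fraction of the gadgets are not clean. Put
$$M=\Big\lceil\frac{16}{\eta(1-\kappa)}\Big\rceil,\qquad m=\Big\lfloor\frac{L-2}{M}\Big\rfloor,\qquad\tau=2T+1+L .$$
A gadget for $Q$ has five parts.

1. **Amplifier**, with root $y_1$. This is a tap tree with levels $0,\dots,2T$, except that each last-level node has as in-neighbors $z$ and $T-1$ new sources. For each of the $g$ values $t\in\{t_0,\dots,t_{h-1}\}$, level $2T-t-2$ is a tap level. Each node there is tapped from its own *port*. For every $j\in\{1,\dots,h\}$ with $t_{j-1}=t$, and every rival of the $(j-1)$-block containing $Q$, the port has a fresh probe of that rival as an in-neighbor. New sources pad the port's in-degree to $hD+1$.
2. **Filter**, with root $y_2$. This is a wire of length $L$ from $y_1$.
3. **Delay**, with root $y_3$. This is a wire of length $\tau-3-Mm\in[2T,3T]$ from a fresh probe $q$ of $Q$.
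4. **Guard**, with root $y_4$. This is a tap tree with levels $0,\dots,Mm+1$. Level $Mm$ is tapped from $y_3$. Levels $m-1,2m-1,\dots,Mm-1$ are tapped from $y_2$.
5. **Targets.** There are $N$ of them, each with in-neighbors $y_2$ and $y_4$.

The network is acyclic, has polynomial size for fixed $r$, and has no node of in-degree one. Levels $0,\dots,T-1$ of the amplifier are plain.

We record the timing. Every path from $z$ to $y_1$ has length $2T+1$, so $a$ cannot reach $y_2$ before time $\tau$. Consider a core node $i$ layers beyond the first layer of a probed block whose interval has length $t$. Its paths to $y_1$ through that probe have length $2T+1+i-t$. Thus it beats $a$ if $i<t$, and loses to $a$ if $i>t$.

A seed in the second layer of $Q$ can reach $y_4$ at time $\tau$. A core seed outside $Q$ cannot reach $y_3$ before time $L+1+(\tau-3-Mm)\ge\tau$.

### 6.3 The yes case

**Lemma 7.** *In the yes case, some feasible $S$ gives the targets an average co-adoption probability $\succeq T^{-2}$.*

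*Proof.* Let $I$ be a maximum independent set. Seed the second layer of every cell with $x_1,\dots,x_h\in I$. These cells form a fraction at least $B^{-2\eta h}\succeq1$ of all cells. Consider a gadget of one of them.

The probed rivals contain no seeds, and neither does the layer immediately after each rival's interval. So all seeds lose to $a$ at $y_1$. By (2), $y_1$ takes $a$ first with probability at least $2^{-g}/(3T)$. The filter passes it to $y_2$ with probability at least $1/(L+1)$.

Item $b$ reaches $q$ at time 2 with probability at least $(1-1/e)^2$. It crosses the delay with probability at least $1/(3T+1)$. It crosses the guard with probability at least $2^{-M}/(L+2)$, and does so before $a$ can enter the guard. Finally, a target is open and has both in-edges live with probability $\kappa/4$. These events use disjoint sets of edges, so their probabilities multiply. □

### 6.4 The no case

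Fix a feasible $S$ and a clean gadget for $Q$. We first show that a late $b$ almost never crosses the guard.

**Lemma 8.** *Condition on any outcome outside the guard and targets in which $y_2$ adopts only $a$, and $b$ does not reach $y_3$ before time $\tau$. Then $y_4$ adopts $b$ with probability at most $T^{-4}$.*

*Proof.* Node $y_2$ adopts $a$ at time $\tau$. A guard node at level $i$ that is reachable from $y_2$ is reached by time $\tau+Mm-i$. Item $b$ cannot reach it before time $\tau+Mm+1-i$. Such a node must therefore be open in order to forward $b$.

The expected number of live paths from $y_3$ to $y_4$ is at most one. Fix one such path. Consider its node $i$ levels closer to the root than a tap from $y_2$, where $1\le i<m$. By (2), its off-path child is reachable from $y_2$ with probability at least $1/(i+1)$. The child's edge is live and the node is closed with probability $(1-\kappa)/2$. These events are independent along the path. So the path carries $b$ with conditional probability at most
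$$\prod_{i=1}^{m-1}\Big(1-\frac{1-\kappa}{2(i+1)}\Big)^M\le(m/2)^{-M(1-\kappa)/2}\le T^{-4}.$$
The last step uses $m/2\ge T^{\eta/2}$ for large $r$. □

**Unfolding.** Explore live edges backwards from $y_1$ and $q$. In the *unfolded* process, each arrival at a core node creates a fresh copy of it, called a *particle*, with independent in-edges. A particle counts as a seed if its node is one.

The expected number of particles is bounded independently of $N$. Each step into the core selects any particular node with probability at most $1/N$. Hence the true exploration revisits a core node with probability $o(1)$, uniformly in $S$. The two processes can be coupled to agree otherwise.

A probe *fires* if a seed in its block has a live path to it. A port fires if it has a live edge from a firing probe. Let $\zeta(Q)$ be the maximum of $B^{-g}$ and the firing probabilities of the gadget's ports in the unfolded process. It depends only on $Q$ and on the seeds in the core.

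**Lemma 9.** *In the unfolded process, the probability that $z$ has a live path to $y_1$, while no firing port has one, is $\preceq T^{-3}\zeta(Q)^{-2}$.*

*Proof.* The expected number of live paths from $z$ to $y_1$ is at most $1/T$. This settles the case $\zeta(Q)=B^{-g}$.

Otherwise, let $i_0$ be a tap level whose ports fire with probability $\zeta=\zeta(Q)$. For $i\le i_0$, let $\pi_i$ be the probability that a given level-$i$ node has a live path from a firing port of level $i_0$. Then $\pi_{i_0}=\zeta/2$, the $\pi_i$ follow the tree recursion, and $\pi_0\le4/T$.

Condition on a fixed path from $z$ to $y_1$ being live. At each plain level $i-1<i_0$, the off-path child supplies a connection from a firing port independently with probability $\pi_i/2$. We have
$$1-\pi_i/2\le(1-\pi_i/4)^2=(\pi_{i-1}/\pi_i)^2 .$$
The product over the plain levels telescopes, with a factor 4 for each intervening tap. So the probability of no connection is at most $4^g(\pi_0/\pi_{i_0})^2\le64\cdot4^g/(T\zeta)^2$. Sum over the paths. □

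Small firing probabilities force the seeds to be sparse. The *density* of a set in a block is the fraction of the block's nodes that it contains.

**Lemma 10.** *In the no case, for $\zeta\in[B^{-g},1]$, the set $S_\zeta$ of core seeds whose cells have $\zeta(Q)\le\zeta$ has density $\preceq\zeta^2$ in the core.*

*Proof.* Put
$$K=20BL^2(hD+1),\qquad\beta_j=2^j\max\{B^{-j},\,K\zeta L/t_j\},\qquad t^*=\frac{L}{2^hBK\zeta}.$$
For $j\ge g$, the second term in the maximum is the larger. Let $J$ be the largest $j\in\{g,\dots,h\}$ such that $j=g$ or $t_j\le t^*$. Then $t_J\ge\min\{T,t^*/B\}$. Since $\zeta\ge1/T$, this gives $\beta_J\preceq\zeta^2$.

We show by induction on $j\le J$ that $S_\zeta$ has density at most $\beta_j$ in every $j$-block. The case $j=0$ holds because $\beta_0\ge1$. For $j\geq1$, call a $(j-1)$-block *heavy* if its density exceeds $\beta_j/2$.

We claim that two rivals cannot both be heavy. Given the claim, partition a $j$-block into groups of $N$ sub-blocks that share a $(j-1)$-interval. In each group, the heavy sub-blocks are indexed by an independent set of $H$. The density in the $j$-block is then at most $\beta_{j-1}/B+\beta_j/2\le\beta_j$, which completes the induction.

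To prove the claim, suppose rivals $Q_1,Q_2$ are heavy, and put $t=t_{j-1}$. Run the unfolded process within $Q_2$, starting from a uniform node of its first layer. Let $Y$ count the particles in $S_\zeta$. Each generation has expected size one, distributed uniformly over its layer. Hence
$$\mathbb EY>t\beta_j/2\ge K\zeta/B .$$

For a particle $u$, write the expected number of its strict descendants in $S_\zeta\cap Q_2$ as $\nu_1(u)+\nu_2(u)$. Here $\nu_1$ counts those in the same $0$-interval as $u$, so $\nu_1\le L$. If $j-1\le g$, then $\nu_2=0$, and we put $\mu=0$.

Otherwise, the later layers split into at most $B$ intervals of each order $i=g,\dots,j-2$. These are the $i$-intervals that follow $u$ within its own $(i+1)$-interval. On entering one of them, the process resamples $x_0,\dots,x_{i+1}$, so it is uniform on the first layer of a union of $i$-blocks. The induction hypothesis gives
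$$\nu_2\le B\sum_{i=g}^{j-2}t_i\beta_i\le\mu:=2^hBK\zeta L .$$
In both cases $t\mu\le L^2$, by the choice of $J$.

Now count ordered pairs of distinct particles in $S_\zeta$. Pairs in which one descends from the other contribute at most $2(L+\mu)\mathbb EY$. The other pairs with last common ancestor $u$ contribute at most
$$(\nu_1(u)+\nu_2(u))^2\le2L\nu_1(u)+2\mu\nu_2(u).$$
A particle has at most $L$ ancestors in its own $0$-interval and at most $t$ in total. So $\mathbb E\sum_u\nu_1(u)\le L\,\mathbb EY$ and $\mathbb E\sum_u\nu_2(u)\le t\,\mathbb EY$. Therefore
$$\mathbb EY^2\le(1+2L+2\mu+2L^2+2t\mu)\,\mathbb EY\le9L^2\,\mathbb EY .$$
By Cauchy–Schwarz, $\Pr[Y\ge1]>K\zeta/(9BL^2)$.

A probe of $Q_2$ fires with probability at least $1-e^{-\Pr[Y\ge1]}\ge\Pr[Y\ge1]/2$. A port fed by such a probe thus fires with probability greater than
$$\frac{K\zeta}{18BL^2(hD+1)}>\zeta .$$
Every cell in $Q_1$ has such ports. Then $Q_1$ contains no point of $S_\zeta$, contradicting its heaviness. □

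**Lemma 11.** *In the no case, for every feasible $S$ and large $N$, the targets have average co-adoption probability $\preceq T^{-4}$.*

*Proof.* Consider a target in a clean gadget. It can receive $a$ only if $y_2$ adopts $a$. So co-adoption requires one of the following events.

*(i) Node $y_2$ adopts both items.* Every reached filter node takes the first item of $y_1$ first. The other item needs a live path of $L$ open filter nodes. This has probability at most $\kappa^L\le T^{-4}$.

*(ii) Node $y_2$ adopts only $a$, node $y_4$ adopts $b$, and no seed in $Q$ has a live path to $y_3$.* By the timing and Lemma 8, this has probability at most $T^{-4}$.

*(iii) Node $y_1$ takes $a$ first, and a seed in $Q$ has a live path to $y_3$.* By the timing, the event of Lemma 9 occurs. Also, $q$ fires and the delay has a live path. These three events are independent in the unfolded process. If $S$ has density $s(Q)$ in $Q$, then $q$ fires with probability at most $Ls(Q)$. The delay has a live path with probability at most $2/T$. So (iii) has probability $\preceq T^{-4}s(Q)\zeta(Q)^{-2}$, up to an additive $o(1)$.

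These cases also cover the possibility that $z\in S$. Group the cells by the dyadic range $(\zeta/2,\zeta]$ containing $\zeta(Q)$. By Lemma 10, each of the $O(\log T)$ groups contributes $\preceq1$ to the average of $s(Q)\zeta(Q)^{-2}$ over all cells. □

*Proof of Theorem 2.* A target in a clean gadget is reached only if the delay has a live path, or the amplifier has a live path from level $T$ to its root. By (2), this has probability at most $6/T$.

In the no case, Lemma 11 therefore bounds the average reward of a target by a quantity $\preceq\delta(T^{-1}+rT^{-4})\preceq\delta/T$. In the yes case, Lemma 7 gives average reward $\succeq\delta rT^{-2}\ge\delta T$. The gap is $\succeq T^2\succeq r^{2/3}$. Taking $\eta$ small enough in terms of $\epsilon$ completes the proof. □

## 7 SUMMARY AND FUTURE WORK

For fixed $\kappa\in(0,1)$, and assuming NP ⊄ BPP, the best ratio for FBRewMax is $r^{2/3\pm o(1)}$ on weighted cascade networks of bounded chain length. It is $(\log r)^{1\pm o(1)}$ when in-weights are bounded by a constant below one. One algorithm attains both bounds: cover the witness sets greedily, and then thin the result.

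Several questions remain. Our lower bounds use directed networks, so the exponent for undirected weighted cascade networks may be smaller than $2/3$. We have not determined the optimal dependence on $\Lambda$, on $1-\kappa$, or on $n$ when $\delta=0$. The results are asymptotic, and we have not compared ThinGRD with RewGRD experimentally.
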